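# The Complexity of Nondestructive Quantum Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for partition functions and volumes recycle their qsamples: they hold a few copies, reflect through them, and must return them intact. We characterize the statistical tasks that can be solved under this constraint over an arbitrary sample space. With one copy, nondestructive algorithms are polynomially equivalent to classical *statistical query* algorithms. With no limit on copies, they are equivalent to classical *replicable* algorithms: $k$ copies and $T$ reflections can be replaced by $O(k+T^2)$ samples, and $N$ samples by $N$ copies.

Between these regimes lies an infinite hierarchy, which appears already in the first step of mean estimation. For every fixed number $k$ of copies, locating the mean of an $n$-valued random variable within a constant number of standard deviations takes $\Theta(\log^{(2^k)} n)$ reflections, where the logarithm is iterated $2^k$ times. For $k=1$ this improves exponentially on the estimator of Cornelissen and Hamoudi [CH23]. The lower bound shows that the optimal quantum mean estimators have no nondestructive counterpart.

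## 1 Introduction

A *qsample* of a distribution $p$ on a finite set $\Omega$ is the state $|\psi\rangle=\sum_\omega\sqrt{p(\omega)}|\omega\rangle$. When $p$ is a Gibbs distribution, a quantum walk gives an efficient reflection $I-2|\psi\rangle\langle\psi|$, whereas preparing $|\psi\rangle$ takes a whole annealing schedule. Algorithms for partition functions and volumes [HW20, CH23, CCH+23, CAG26] therefore use *nondestructive* estimators, which extract a statistic of a random variable $X$ on $\Omega$ and hand their qsamples to the next stage.

These estimators have been built one at a time, from state restoration techniques [MW05, FGH+10]. The difficulty is that a classical sample cannot simply be drawn. For instance, the optimal quantum mean estimators [Ham21, KO23] reach error $\sigma/t$ with $\widetilde O(t)$ state preparations, knowing neither the standard deviation $\sigma$ nor the range of $X$. They first center $X$ using a few measured samples. Cornelissen and Hamoudi [CH23, Proposition 3.2] replace that step with a nondestructive median estimator, which uses $O(\log n\log\log n)$ reflections when $X$ takes $n$ values. It was not known whether any dependence on $n$ is needed. A related difficulty for multivariate means affects quantum rounding of convex bodies [CAG26, footnote 1].

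Known limitations concern specific tasks or other models. Trade-offs between copies and reflections exist for approximate counting [AKKT20, BR20], and [WY26] studies observable estimation from few copies of a ground state. Aaronson and Rothblum [AR19] relate differential privacy to measurements that are gentle on all product states, in a model without reflections.

### 1.1 Contributions

We first identify nondestructive estimation with two classical models. A *statistical query* of tolerance $\tau$ [Kea98] returns $\mathbb E[\varphi(X)]\pm\tau$ for a chosen function $\varphi$ with values in $[-1,1]$. An algorithm is *$\rho$-replicable* [ILPS22] if two runs with the same coins and independent samples agree with probability at least $1-\rho$.

**Theorems 2.3 and 2.4** (Informal). *Suppose that a task about a random variable with values in $\mathcal X$ can be solved nondestructively, on every sample space, with $k$ copies and $T$ reflections.*

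1. *If $k=1$, it can be solved with $\widetilde O(T^4\log|\mathcal X|)$ statistical queries of tolerance $\widetilde\Omega(1/T^2)$.*
2. *For any $k$, it can be solved replicably with $O(k+T^2)$ samples.*

*Conversely, $Q$ statistical queries of tolerance $\tau$ cost one copy and $\widetilde O(Q/\tau)$ reflections, and a replicable algorithm with $N$ samples costs $N$ copies and no reflection.*

In particular, nondestructive amplitude estimation is universal for single-copy algorithms, up to polynomial overhead. Lower bounds in both classical models also transfer (Section 2.4).

Our main technical result determines how much each additional copy helps in the centering step. We write $\log^{(j)}$ for the $j$-fold iterated logarithm.

**Theorems 3.4 and 4.6** (Informal). *Fix $k\ge1$, and let $X\in\{0,\dots,n-1\}$ have mean $\mu$ and unknown variance $\sigma^2$. With $k$ copies, $\Theta(\log^{(2^k)}n)$ reflections are necessary and sufficient to find, nondestructively, an approximate median or a value $z$ with $|z-\mu|\le 17\sigma$.*

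| | Copies | Reflections |
|---|---|---|
| [CH23] | $1$ | $O(\log n\log\log n)$ |
| Replicable median [BGH+23], run coherently | $\mathrm{poly}(\log^*n)$ | $0$ |
| **This work** | $1$ | $\Theta(\log\log n)$ |
| **This work** | $2$ | $\Theta(\log\log\log\log n)$ |
| **This work** | fixed $k$ | $\Theta(\log^{(2^k)}n)$ |

*Table 1: Cost of nondestructive centering with constant error probability.*

All results count copies, reflections and samples. The classical simulations need not be time-efficient, and the constants in Table 1 depend strongly on $k$.

### 1.2 Proof overview

**Read-only samples (Section 2).** On a qsample with sparse random support, any algorithm behaves as if it could only read $k$ hidden samples and average over one of them per reflection. We prove this by a recording argument [Zha19] in a bosonic basis, as in [BHNZ25]. Related restrictions appear for random purifications [TWZ25] and one-time programs [GLR+24]. The averages can then be supplied by statistical queries, using multiplicative weights as in [Fel17]. They can also be supplied by a pool of samples, as in the simulation of reflections in [JLS18].

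**Median estimation (Section 3).** Longest common prefixes reduce a domain of size $n$ to one of size $\log n$, as in private and replicable algorithms [BNSV15, ILPS22]. Iterating gives each sample a sequence of shorter and shorter labels. Computing a label needs a second sample, and a copy can be reused only after its labels are erased. This leads to a variant of Bennett's reversible pebble game [Ben89, LV96], in which $k$ copies support $2^k-2$ reductions. A collision test, based on the uncomputation identity of [CH23, Lemma B.1], saves one more logarithm. Binary search saves the last.

**Lower bound (Section 4).** We iterate a construction similar to that of [BNSV15], in which samples branch off a hidden string at positions drawn from a smaller instance. The branching position of the largest held sample is hidden from the algorithm. We show that it may be treated as hidden again after the last larger sample is dropped, because any dependence on it can no longer be erased. Removing one level of the construction therefore shortens the life of the samples at both ends. The pebble game shows that no sample survives $2^k-1$ removals, and what remains is ordered search.

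## 2 Classical characterizations

**Definition 2.1.** Let $X:\Omega\to\mathcal X$ be a known map between finite sets, $|\psi\rangle$ the qsample of an unknown distribution on $\Omega$, and $\pi$ the law of $X$. A *task* specifies a family of laws and, for each of them, the correct answers within a finite set.

A *$(k,T)$-algorithm* receives $|\psi\rangle^{\otimes k}$ and applies at most $T$ controlled reflections $I-2|\psi\rangle\langle\psi|$ to registers of its choice. Workspace and other operations are free. It is *nondestructive with error $\eta$* if, with probability at least $1-\eta$, its classical answer is correct and its $k$ input registers then pass the test $|\psi\rangle\langle\psi|^{\otimes k}$. The task is *$(k,T,\eta)$-solvable* if such an algorithm exists for every $(\Omega,X)$.

The last quantifier reflects annealing, where $\omega$ is a configuration and $X$ is a statistic such as its energy. This section relies on it. The lower bound of Section 4 holds even when $X$ is the identity.

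After deferring measurements, an algorithm is a circuit $\mathcal A$ that alternates unitaries $U_0,\dots,U_T$ with reflections on one register $Q$. We include the control value $1$ in the notation $|\omega\rangle_Q$. The *residual vector* is
$$o_\psi=\langle\psi|^{\otimes k}\mathcal A\,|\psi\rangle^{\otimes k}|0\rangle .$$
The success probability is the squared norm of its projection on the correct answers. *Sampling from* a vector $o$ with $\|o\|\le1$ means returning the answer $z$ with probability $\|\langle z|o\|^2$, and failing otherwise.

### 2.1 Read-only form

Take $\Omega=\mathcal X\times[M]$ and $X(x,g)=x$. Let $q$ be the product of $\pi$ with the uniform distribution on $[M]$. For $\boldsymbol\omega=(\omega_1,\dots,\omega_k)\sim q^{\otimes k}$ and a vector-valued function $f(\boldsymbol\omega)$, define
$$|\boldsymbol\omega\rangle_s=\frac1{\sqrt{k!}}\sum_{\sigma\in S_k}|\omega_{\sigma(1)},\dots,\omega_{\sigma(k)}\rangle,\qquad \Phi_if=|\omega_i\rangle_Q\;\mathbb E_{\omega_i}\big[\langle\omega_i|_Qf\big].$$
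The *read-only form* of the algorithm is
$$f_0=U_0|\boldsymbol\omega\rangle_s|0\rangle,\qquad f_{t+1}=U_{t+1}\Big(I-2\sum_{i=1}^k\Phi_i\Big)f_t,\qquad o(\pi)=\mathbb E\big[\langle\boldsymbol\omega|_sf_T\big].\tag{1}$$

**Lemma 2.2** (Read-only form). *Let $M\ge\max\{2,k(T+k)\}$. For every $\pi$ there is a random qsample $|\psi\rangle$, under which $X$ always has law $\pi$, such that*
$$\big(\mathbb E\|o_\psi-o(\pi)\|^2\big)^{1/2}=O\big((T+k)\sqrt k\,M^{-1/4}\big).$$
*Moreover, $\|f_t\|_{L^2}$ and $\|o(\pi)\|$ are at most $(1+k/M)^{T+k}$.*

*Proof.* Set $\theta=M^{-1/2}$. Let the variables $\xi_\omega$ be independent, equal to $\theta^{-1/2}$ with probability $\theta$ and to $0$ otherwise. Put $|\phi\rangle=\sum_\omega\sqrt{q(\omega)}\xi_\omega|\omega\rangle$ and $Y_x=\frac1M\sum_g\xi_{x,g}^2$. We obtain $|\psi\rangle$ by dividing the $x$-component of $|\phi\rangle$ by $\sqrt{Y_x}$, or by using $\sqrt{\pi(x)}|x,1\rangle$ if $Y_x=0$. Then $X$ has law $\pi$, and $\|\psi-\phi\|^2\le\sum_x\pi(x)(Y_x-1)^2$.

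*Recording.* The space $L^2(\xi)$ has one qubit per $\omega$, where $|0\rangle$ is the constant function and $|1\rangle=(\xi_\omega-\sqrt\theta)/\sqrt{1-\theta}$. With $s=|1\rangle\langle0|$, multiplication by $\xi_\omega$ is
$$\xi_\omega=\sqrt\theta+\sqrt{1-\theta}\,(s_\omega+s_\omega^\dagger)+\frac{1-2\theta}{\sqrt\theta}|1\rangle\langle1|_\omega .$$
Let $V_\psi$ be the isometry $f\mapsto|\psi\rangle\otimes f$, define $V_\phi$ likewise, and let $V_+=\sum_\omega\sqrt{q(\omega)}|\omega\rangle\otimes s_\omega$. The random vector $o_\psi$ arises from the all-zero state by $k$ applications of $V_\psi$, the circuit with reflections $I-2V_\psi V_\psi^\dagger$, and $k$ applications of $V_\psi^\dagger$.

On vectors of Hamming weight $O(k)$, the operators $V_\psi-V_\phi$ and $V_\phi-V_+$ and their adjoints have norm $O(\sqrt kM^{-1/4})$:

- For the first, it suffices to bound $Y_x-1$. This follows from $\xi_\omega^2=\xi_\omega/\sqrt\theta$, because $\sum_gs_{x,g}$ and its adjoint have norm $O(\sqrt{kM})$ on such vectors.
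- For the second, $(\xi_\omega-s_\omega)^\dagger(\xi_\omega-s_\omega)\preceq4\theta+\frac2\theta|1\rangle\langle1|_\omega$ and $q(\omega)\le1/M$. The bound passes to the adjoint because the weight changes by at most one.

Since $V_+$ is a contraction that raises the weight by exactly one, a hybrid argument replaces every $V_\psi$ with $V_+$ within the stated error.

*Passing to $k$ samples.* Embed each qubit in a bosonic mode and let $C=\sum_\omega\sqrt{q(\omega)}|\omega\rangle\otimes a_\omega^\dagger$. On qubit states of weight at most $k$, we have $C^\dagger=V_+^\dagger$ and $\|C-V_+\|\le\sqrt{2k/M}$. On all states with at most $k$ particles, $\|C\|^2\le1+k/M$. A second hybrid argument replaces $V_+$ with $C$.

On the symmetric $k$-particle space, $a_\omega^\dagger a_{\omega'}=\sum_i|\omega\rangle\langle\omega'|_i$. Identify $f$ with $\sum_{\boldsymbol\omega}\sqrt{q^{\otimes k}(\boldsymbol\omega)}f(\boldsymbol\omega)|\boldsymbol\omega\rangle$. Then $CC^\dagger=\sum_i\Phi_i$, and $k$ applications of $C$ to the vacuum give the function $|\boldsymbol\omega\rangle_s$. This is Equation (1), and the bound on $\|C\|$ gives the last claim. ∎

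### 2.2 One copy and statistical queries

Let $k=1$ and $T\ge1$, so that $\Phi_1$ is an orthogonal projector. For a known law $\hat\pi$, Equation (1) defines known functions $\hat f_t$ on all of $\Omega$. Let $v_t(x)=\mathbb E_g\langle x,g|\hat f_t(x,g)$, where the bra acts on $Q$ if $t<T$ and on the input register if $t=T$. Each step preserves the $L^2$ norm under $\hat\pi$, so $\|\mathbb E_{\hat\pi}v_t\|\le1$, and hence $\|\hat f_t(\omega)\|\le2t+1$ for all $\omega$. The vector
$$v(x)=\frac{v_0(x)\oplus\dots\oplus v_T(x)}{(2T+1)\sqrt{T+1}},$$
viewed as a real vector, thus has norm at most $1$.

> **Algorithm 1: Simulation with statistical queries.**
> 1. Set $\gamma=\varepsilon/(100T^2)$, $R=\Theta(\sqrt{\log(1/\gamma)})$ and $\tau=\gamma/(16R)$. Let $\hat\pi$ be uniform.
> 2. Draw a standard Gaussian vector $a$. Query $\varphi(x)=\langle a,v(x)\rangle/R$, clipped to $[-1,1]$, with tolerance $\tau$.
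> 3. If the answer minus $\mathbb E_{\hat\pi}\varphi$ has absolute value at least $3\tau$ and sign $\pm$, set $\hat\pi\propto\hat\pi e^{\pm2\tau\varphi}$.
> 4. Repeat steps 2–3 until $\Theta\big(\log\frac{\log|\mathcal X|}{\tau\varepsilon}\big)$ consecutive rounds make no update. Sample from $o(\hat\pi)$.

**Theorem 2.3** (One copy). *A $(1,T,\eta)$-solvable task can be solved with error $\eta+\varepsilon$ using $\widetilde O(T^4\varepsilon^{-2}\log|\mathcal X|)$ statistical queries of tolerance $\widetilde\Omega(\varepsilon/T^2)$. Conversely, a task solved with error $\eta$ by $Q$ queries of tolerance $\tau$ is $(1,O(Q\log(Q/\varepsilon)/\tau),\eta+\varepsilon)$-solvable.*

*Proof.* Let $\Delta_t=(\mathbb E_\pi-\mathbb E_{\hat\pi})v_t$ and $\Delta=(\mathbb E_\pi-\mathbb E_{\hat\pi})v$. Applying the unitary step for $\pi$ to $\hat f_t$ gives $\hat f_{t+1}$ up to an error of norm $2\|\Delta_t\|$. Therefore
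$$\|o(\pi)-o(\hat\pi)\|\le2\sum_{t=0}^T\|\Delta_t\|\le12T^2\|\Delta\|.$$
If $\|\Delta\|\le\gamma$ and $M$ is large, Lemma 2.2 shows that step 4 answers correctly with probability at least $1-\eta-\varepsilon/2$.

If $\|\Delta\|>\gamma$, then $|\langle a,\Delta\rangle|\ge\gamma/2$ with probability at least $0.6$. Choose $R$ so that clipping $\langle a,v\rangle$ at $\pm R$ changes this gap by at most $\gamma/40$ in expectation. By Markov's inequality, $|(\mathbb E_\pi-\mathbb E_{\hat\pi})\varphi|\ge4\tau$ with probability at least $1/2$, which forces an update.

At any update the true gap is at least $2\tau$. By Hoeffding's lemma, $\mathrm{KL}(\pi\|\hat\pi)$ then drops by at least $4\tau^2-2\tau^2$, so there are at most $\ln|\mathcal X|/(2\tau^2)$ updates. A union bound shows that the algorithm stops with $\|\Delta\|>\gamma$ with probability at most $\varepsilon/2$. The converse follows from Lemma A.2. ∎

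### 2.3 Many copies and replicability

**Theorem 2.4** (Many copies). *A $(k,T,\eta)$-solvable task has an algorithm with error $\eta+\rho$ that uses $O((k+T^2)/\rho^2)$ samples and is $\rho$-replicable on the laws of the task. Conversely, a task with a $\rho$-replicable algorithm using $N$ samples and having error $\eta$ is $(N,0,\eta+\rho)$-solvable.*

*Proof.* Draw $N\ge2k$ samples and append uniform elements of $[M]$ to obtain $\omega_1,\dots,\omega_N\sim q$. Below, $o(1)$ refers to $M\to\infty$ and is uniform in $\pi$. The $\omega_j$ are distinct with probability $1-o(1)$, and the functions $f_t$ are bounded pointwise independently of $M$. Collisions thus contribute $o(1)$ to every estimate.

When the $\omega_j$ are distinct, run Equation (1) on functions of a uniformly random tuple of $k$ distinct samples from this pool. In $\Phi_i$, replace the expectation by the average over the $N-k+1$ samples not used by the other coordinates. The resulting operators $\hat\Phi_i$ are mutually orthogonal projectors, since their ranges have different values in $Q$. Each step is therefore unitary, and the result $\hat o$ has norm at most $1$. Set $\hat o=0$ if there is a collision.

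We compare this run with the restrictions of the $f_t$ to the pool. Given the other coordinates, $(\hat\Phi_i-\Phi_i)f_t$ is $|\omega_i\rangle_Q$ times the error of an empirical mean of $N-k+1$ independent vectors. By orthogonality,
$$\mathbb E\Big\|\sum_i(\hat\Phi_i-\Phi_i)f_t\Big\|^2\le\frac{\sum_i\|\langle\omega_i|_Qf_t\|_{L^2}^2}{N-k+1}+o(1)\le\frac{1}{N-k+1}+o(1).$$
The final average over tuples is an average of empirical means of $\lfloor N/k\rfloor$ independent terms, so it has variance $O(k/N)$. Adding the errors gives $\mathbb E\|\hat o-o(\pi)\|^2=O((T^2+k)/N)$.

The classical algorithm samples from $\hat o$ by correlated sampling (Lemma A.4). The output laws of two vectors $\hat o,\hat o'$ are within total variation distance $2\|\hat o-\hat o'\|$. This proves replicability, and correctness follows from Lemma 2.2.

For the converse, draw the coins $r$ and evaluate the classical algorithm reversibly on $|\psi\rangle^{\otimes N}$. If it outputs $z$ with probability $p_r(z)$, then we measure $z$ and pass the test with probability $p_r(z)^2$. The success probability is thus the probability that two runs agree on a correct answer, which is at least $1-\eta-\rho$. ∎

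### 2.4 Applications

**Learning parities.** Learning a parity of $d$ uniform bits needs $2^{\Omega(d)}$ statistical queries or tolerance $2^{-\Omega(d)}$ [Kea98, BFJ+94]. One copy therefore needs $2^{\Omega(d)}$ reflections. Gaussian elimination is replicable here, so $d+O(1)$ copies need none.

**Estimating many means.** Replicably estimating the means of $d$ bits needs $\widetilde\Omega(d)$ samples when the accuracy, $\rho$ and $\eta$ are small enough constants [BGH+23]. A nondestructive estimator with small constant error thus needs $k+T^2=\widetilde\Omega(d)$, although $O(\log d)$ measured qsamples suffice.

**Differential privacy.** For finite answer sets, replicable and approximately differentially private algorithms simulate each other with at most near-quadratic sample overhead [BGH+23]. Theorem 2.4 adds nondestructive algorithms to this equivalence. Single-copy algorithms play the role of *local* privacy, which is also characterized by statistical queries [KLN+11].

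## 3 Median estimation

In this section $k$ is a constant, $D=2^k-2$, and $X\in\{0,\dots,n-1\}$. Other ordered ranges of size $n$ are handled by passing to ranks.

### 3.1 A pebble game

Fix *signs* $s_1,s_2,\dots\in\{\text{left},\text{right}\}$. A configuration is a row of pebbles, each with a *depth*. A *play* starts from the empty row and uses two reversible moves:

- Insert or delete a pebble of depth $0$ anywhere in the row.
- Change the depth of a pebble between $j-1$ and $j$, provided that a *helper* pebble of depth at least $j-1$ lies somewhere on its side $s_j$.

**Lemma 3.1** (Pebbling). *For any signs, some play with at most $k$ pebbles at a time reaches depth $2^k-2$. If all signs are "right", no such play reaches depth $2^k-1$.*

*Proof.* *Reaching depth $2^k-2$.* Allow some levels $j$ to be *free*, meaning that their moves need no helper. We show that depth $d$ is reachable if at most $2^k-2$ of the levels $1,\dots,d$ are not free. This is clear for $k=1$.

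For $k>1$, insert a pebble $x$ and raise it level by level. Suppose that it has depth $j-1$ and that level $j$ is not free.

- If at most $2^{k-1}-2$ non-free levels below $j$ have sign $s_j$, play with $k-1$ pebbles on side $s_j$ of $x$. There $x$ is a helper for the levels below $j$ of the opposite sign. By induction we reach depth $j-1$. We then raise $x$ and undo that play.
- Otherwise, at least $2^{k-1}$ non-free levels up to $j$ have sign $s_j$. On the other side of $x$, the pebble $x$ is a helper for all of them. At most $2^{k-1}-2$ non-free levels remain, so $k-1$ pebbles reach depth $d$ there.

*Impossibility of depth $2^k-1$.* This is clear for $k=1$. Let $k>1$ and $h=2^{k-1}$, and suppose that depth $2^k-1$ is reached. The pebbles of depth at least $h$, with depths lowered by $h$, form a play that reaches depth $h-1$. By induction, at some time all $k$ pebbles have depth at least $h$.

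Let $b$ be the rightmost pebble at that time. When $b$ was last raised to depth $h$, a pebble on its right had depth at least $h-1$. Between these two times there are at most $k-1$ pebbles to the right of $b$, they use no outside helper, and they all disappear. Reversing their moves contradicts the induction hypothesis. ∎

### 3.2 The estimator

Let $b_0=\lceil\log_2n\rceil$ and $b_{j+1}=\lceil\log_2(b_j+1)\rceil$. Labels of level $j$ are integers written with $b_j$ bits, and $\mathrm{lcp}$ denotes the length of the longest common prefix. Given strings $u_j\in\{0,1\}^{b_j}$, the *true labels* of $x$ are $\ell_0(x)=x$ and $\ell_{j+1}(x)=\mathrm{lcp}(\ell_j(x),u_j)$. They can be computed without knowing the $u_j$, because
$$\ell_{j+1}(x)<\ell_{j+1}(x')\quad\Longrightarrow\quad\mathrm{lcp}(\ell_j(x),\ell_j(x'))=\ell_{j+1}(x).\tag{2}$$
Nonempty sets $E_1,\dots,E_m$ are *sorted* by $\ell$ if $\ell(E_1)<\dots<\ell(E_m)$ or $\ell(E_1)>\dots>\ell(E_m)$, elementwise.

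**Lemma 3.2** (Sorted subfamily). *For all $D$ and $m$ there is an $m_0$, independent of $n$, with the following property. Any $m_0$ sets sorted by $\ell_0$ include $m$ sets that are sorted by each of $\ell_0,\dots,\ell_{D+1}$, for suitable $u_0,\dots,u_D$.*

*Proof.* Suppose that $2N$ sets are sorted by $\ell_j$, and pick one $\ell_j$-value from every other set. The binary trie of these $N$ strings has a leaf $u_j$ below at least $\log_2N$ branchings. Hence at least $\frac12\log_2N$ picked strings lie on one side of $u_j$ and have distinct values of $\mathrm{lcp}(\cdot,u_j)$. This function is monotone on that side, and each gap between these strings contains the image of a whole set. Keeping one set from every other gap leaves $\Omega(\log N)$ sets sorted by $\ell_{j+1}$. Repeat for $j=0,\dots,D$. ∎

Given signs $s_1,\dots,s_D$, fix a $k$-pebble play that reaches depth $D$, followed by its reversal. It defines a classical experiment:

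- Each inserted pebble receives an independent sample of $X$ as its label $0$.
- A move between depths $j-1$ and $j$ XORs into the pebble's label $j$ the lcp of its label $j-1$ with that of its helper.
- The experiment aborts if lowering a pebble leaves a nonzero label $j$.
- At the turning point, the labels $(\lambda_0,\dots,\lambda_D)$ of a pebble of depth $D$ are recorded.

Let $\nu$ be the sub-probability law of the record on the runs that never abort.

**Lemma 3.3** (Probe). *There is a procedure $\mathrm{Probe}(j,t)$ that returns each $v\in\{0,1\}^t$ with probability $\nu[\lambda_j\text{ starts with }v]^2$ and fails otherwise. It uses $k$ copies, always restores them, and makes $O(1)$ reflections in expectation.*

*Proof.* Run the experiment coherently, with one input register per pebble. Copy the first $t$ bits of $\lambda_j$ at the turning point, and mark each abort in a fresh flag qubit. At a deletion, use a reflection to raise a fresh flag if the register is not in state $|\psi\rangle$. On the unflagged branch this applies $|\psi\rangle\langle\psi|$, which averages over the sample and leaves a fresh copy. That branch ends as
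$$|\psi\rangle^{\otimes k}\sum_v\nu[\lambda_j\text{ starts with }v]\,|v\rangle .$$
Measure whether any flag is raised. If none is, measure $v$. Otherwise, invert the circuit and restore the initial state by Lemma A.1. ∎

Let $P$ bound the number of insertions over all choices of signs. Take $m_0$ from Lemma 3.2 with $m=2P+3$, and set $\gamma=1/(6m_0)$ and $c=\gamma^P$. The probability that $\mathrm{Probe}(D,t)$ succeeds is
$$\kappa(t)=(\nu\otimes\nu)[\mathrm{lcp}(\lambda_D,\lambda'_D)\ge t],$$
which is nonincreasing in $t$.

> **Algorithm 2: One attempt at a median.** Give up if an argument is out of range, or if a probe fails in step 1 or 3.
> 1. Choose the signs uniformly. With probability $1/2$, return $\mathrm{Probe}(0,b_0)$.
> 2. Choose $\theta\in[0,1]$ uniformly. By noisy binary search (Lemma A.3), find $z$ with $\kappa(z)\ge\theta-c^2/4$ and $\kappa(z+1)\le\theta+c^2/4$.
> 3. For $j=D,\dots,0$: compute $v=\mathrm{Probe}(j,z)$, let $[a,a')$ be the interval of $b_j$-bit integers with prefix $v$, and set $z$ to $a$ or $a'$ at random.
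> 4. Return $z$.

**Theorem 3.4** (Nondestructive median estimator). *For fixed $k\ge1$ and $\eta>0$, there is a nondestructive algorithm with error $\eta$ that uses $k$ copies and $O(\log^{(2^k)}n)$ reflections, and outputs $z$ with $\Pr[X\le z]\ge1/4$ and $\Pr[X\ge z]\ge1/4$. In particular, $|z-\mu|\le2\sigma$.*

*Proof.* Let $I$ be the interval of integers $z$ for which both probabilities are at least $1/3$. Then $\Pr[X\in I]\ge1/3$. We show that an attempt lands in $I$ with constant probability.

If some $x\in I$ has probability at least $\gamma$, all samples equal $x$ with probability at least $c$. Such runs do not abort, so step 1 returns $x$ with probability at least $c^2/2$.

Otherwise, $I$ contains $m_0$ disjoint intervals of probability at least $\gamma$. Lemma 3.2 selects $E_1<\dots<E_m$ among them. With probability $2^{-D}$, each sign $s_j$ points in the direction in which $\ell_j$ increases. Condition on this event, and let $E^-<E<E^+$ be the three middle sets.

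*Correct records.* Order all inserted pebbles consistently with the row, by keeping deleted pebbles in place. Assign consecutive sets to them, with the recorded pebble assigned to any chosen middle set. If every sample falls in its assigned set, Equation (2) shows that all labels are true and that no abort occurs. Thus, for each middle set, $\nu$ gives mass at least $c$ to true records of its elements.

*Step 2.* Say that $z$ *cuts level $j$* if one of $\ell_j(E^-),\ell_j(E^+)$ lies in $[z,\infty)$ and the other lies below $z$. Let $t_1\le t_2$ be the extreme values of $\ell_{D+1}(E)$. Pairing $E$ with its neighbor of larger $\ell_{D+1}$ gives $\kappa(t_1)-\kappa(t_2+1)\ge c^2$, by Equation (2). With probability at least $c^2/2$, the threshold $\theta$ lies between these two values with margin more than $c^2/4$. A successful search then returns $z\in[t_1,t_2]$, which cuts level $D+1$.

*Step 3.* Suppose that $z$ cuts level $j+1$, and let $v$ consist of the first $z$ bits of $u_j$. One of $\ell_j(E^-),\ell_j(E^+)$ lies in the interval $[a,a')$ of $v$, so the probe returns $v$ with probability at least $c^2$. The other avoids this interval and, by sortedness, lies on one side of it. Hence $a$ or $a'$ cuts level $j$. Finally, a value that cuts level $0$ belongs to $I$.

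*Repetition.* Make a constant number of attempts. For each candidate, estimate both tail probabilities within $1/25$ by Lemma A.1, and accept if both estimates are at least $7/24$. The expected cost is $O(\log b_D)=O(\log^{(D+2)}n)$, and Markov's inequality allows truncation at a constant multiple of it. The bound on $|z-\mu|$ is Chebyshev's inequality. ∎

## 4 Lower bound for mean estimation

Fix $H=2^k-1$, a large power of two $w$, and $m=w^{H+1}$. Square brackets denote indicators or spectral projectors.

### 4.1 Ladders and programs

**Definition 4.1.** A *ladder* of size $L$ is a random choice of integers $0\le c_0<\dots<c_m\le L$ and of distributions $\nu_i$ on the integers in $[c_{i-1},c_i)$, for $i\in[m]$.

We build ladders $\mathcal L_H,\dots,\mathcal L_0$. The ladder $\mathcal L_H$ has size $mw$ and $c_j=tm+j$, where $t$ is uniform in $\{0,\dots,w-1\}$.

Given $\mathcal L_{s+1}$ of size $L$, set $B=L^2$. Identify the integers in $[0,B^L)$ with strings of $L$ digits in base $B$, position $0$ being the most significant. Choose $u\in\{1,\dots,B-2\}^L$ uniformly and put
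$$\chi(u,y,r)=(u_{<y},\,u_y-1,\,r_{>y}),\qquad c'_j=(u_{<c_j},0,\dots,0).$$
Let $\nu_i'$ be the law of $\chi(u,y,r)$ for $y\sim\nu_i$ and a uniform string $r$. It is supported in $[c'_{i-1},c'_i)$, so these data form a ladder $\mathcal L_s$ of size $B^L$, the *lift* of $\mathcal L_{s+1}$.

A *boundary* of level $s$ is a multiple of $w^{H-s}$ in $[0,m]$. A *block* is an interval $A=(\alpha,\beta]$ between consecutive boundaries, and $\nu_A$ is the uniform mixture of the $\nu_i$ with $i\in A$.

**Definition 4.2.** A *program* of level $s$ maintains a vector $f$ that depends on $\mathcal L_s$ and on some *held* samples. It starts with a constant unit vector and no samples, and follows a fixed list of instructions:

- *Acquire* a fresh sample from $\nu_A$, where the block $A$ is not that of a held sample.
- *Release* a held sample, by averaging $f$ over it.
- *Read*: multiply $f$ by a contraction that depends only on the held samples.
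- *Compare*: multiply $f$ by $[Z<c_j]$ or $[Z\ge c_j]$, for a boundary $j$ and a fixed observable $Z$ with integer eigenvalues.

Its *length* counts the instructions other than reads. Its *leak* is the supremum of $\|[c_j\le Z<c_{j'}]f\|$ at the end, over all $Z$ and all boundaries such that $(j,j']$ meets no held block. Norms are in $L^2$ over the ladder and the held samples.

Order the held samples by their blocks, and call the largest one the *leader*. The *schedule* of a program is the sequence of insertions and deletions in this row. We single out two kinds of periods:

- If a sample leads when acquired, its *opening* lasts until a larger sample is acquired, it is released, or the program ends.
- If a sample leads when released but has not always led, its *closing* runs from the last release of a larger sample to its own release.

These periods do not overlap. The *trimmed* schedule omits each sample during its opening and its closing.

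Let $\mathcal C_s$ be the set of schedules traced by the pebbles of depth at least $s$ in plays with at most $k$ pebbles and all signs "right".

**Lemma 4.3** (Schedules). *The set $\mathcal C_0$ contains every schedule holding at most $k$ samples at a time, and $\mathcal C_H$ contains only the empty schedule. Each $\mathcal C_s$ is closed under taking prefixes and under appending the reversal of a final part. Trimming maps $\mathcal C_s$ into $\mathcal C_{s+1}$.*

*Proof.* The claim on $\mathcal C_0$ is immediate, and that on $\mathcal C_H$ is Lemma 3.1. The closure properties hold because plays can be stopped and moves can be reversed. For trimming, cap all depths at $s$. Whenever a sample enters or leaves the trimmed schedule, a larger sample is held, which serves as a helper for a move between depths $s$ and $s+1$. ∎

Let $\delta_s(T)$ be the supremum of the leaks of programs of level $s$ with length at most $T$ and schedule in $\mathcal C_s$. At level $H$ we use a multiscale bound for ordered search, in the spirit of [Amb99].

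**Lemma 4.4** (Ordered search). $\delta_H(T)\le8^Tw^{-1/4}$.

*Proof.* No sample is held, so $f$ is a function of the $\ell=\log_2w$ bits of $t$. After changing $Z$, each comparison is $[Z\le t]$ or its complement, and the final projector is dominated by one of the form $[Z=t]$. Let $\|f\|_*$ be the infimum of $\sum_i2^{i/4}\|d_i\|$ over decompositions $f=\sum_{i=0}^\ell d_i$ in which $d_i$ depends only on the first $i$ bits of $t$. Initially $\|f\|_*\le1$, and reads do not increase it.

Let $t_i$ be $t$ with all but its first $i$ bits set to zero. Then
$$[Z\le t]d_i=[Z\le t_i]d_i+\sum_{j>i}[t_{j-1}<Z\le t_j]d_i .$$
For each eigenvalue of $Z$, the event in the $j$-th term determines the first $j$ bits of $t$. That term thus has norm at most $2^{-(j-i)/2}\|d_i\|$. So a comparison multiplies $\|f\|_*$ by at most $1+\sum_{a\ge0}2^{-a/4}<8$. Finally, $\|[Z=t]d_i\|\le2^{-(\ell-i)/2}\|d_i\|\le w^{-1/4}2^{i/4}\|d_i\|$. ∎

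### 4.2 Removing one lift

**Lemma 4.5** (Removing one lift). *There is an absolute constant $C$ such that, for $s<H$ and $T\ge1$,*
$$\delta_s(T)\le CT^2\big(\delta_{s+1}(CT)+1/w\big)^{1/2}.$$

*Proof.* Call level $s$ *upper* and level $s+1$ *lower*, keep the notation of the lift, and put $\delta=\delta_{s+1}(CT)$. Fix an upper program. We let $u$ be uniform over all strings, with $u_y-1$ taken modulo $B$. Since states have norm at most $1$ pointwise, this changes the squared leak by at most $2L/B\le2/w$.

*Direct translation.* Let $\lambda(Z,u)$ be the number of leading digits shared by $Z$ and $u$, or $-1$ if $Z\notin[0,B^L)$. Then
$$[Z<c'_j]=[Z<u]\,[\lambda(Z,u)<c_j]=[Z'<c_j],\tag{3}$$
where $Z'=\lambda(Z,u)$ if $Z<u$ and $Z'=L$ otherwise. Write each held sample as $\chi(u,y,r)$. Absorb the dependence on $u$ and on the strings $r$ into the Hilbert space, by taking $L^2$ over them. By Equation (3), the upper program becomes a lower program that holds the values $y$, and an upper leak becomes a lower leak. This translation has the original schedule. We will modify it to have the trimmed one.

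Call a lower program *admissible* if it has length at most $CT$ and schedule in $\mathcal C_{s+1}$. We allow it to acquire from upper blocks, each of which consists of $w$ lower blocks. We also allow averages of such programs with the same final blocks. Conditioning on lower blocks and using convexity shows that admissible programs leak at most $\delta$. Every program below has length $O(T)$.

Let $\Pi_j$ average over the digits of $u$ in positions $c_j$ and beyond. This is a lower comparison $[\Lambda<c_j]$, where $\Lambda$ multiplies each character of $\mathbb Z_B^L$ by the last position on which it depends, and the trivial character by $-1$. Call a state $g$ *regular* if $\Pi_mg=g$ and its norm is at most $1$ pointwise in all variables, including $u$ and the strings $r$. Directly translated instructions preserve regularity.

*Hiding the leader.* Consider a run of upper instructions with a fixed leader $\chi(u,y,r)$. Let $y\sim\nu_{(\alpha,\beta]}$, where $(\alpha,\beta]$ is the leader's block or a lower block inside it. Write $W_y=O_e\cdots O_1$ for the direct translation of the run, applied to functions that do not depend on $r$. Define the isometry $(J_yg)(u,r)=g(\chi(u,y,r))$.

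We define $\widetilde W=\widetilde O_e\cdots\widetilde O_1\Pi_\alpha$ by two changes:

- Reads use $u$ in place of the value of the leader.
- For $j\ge\beta$, the projector $[Z<c_j']$ becomes $1-[Z>u][\lambda(Z,u)<c_\alpha]$, which is a lower comparison. Its complement changes accordingly.

Thus $\widetilde W$ is a run of lower instructions that does not hold $y$.

**Claim.** *Let $g$ be regular and independent of $(y,r)$, and let the run have at most $T+2$ comparisons. Suppose that $\|[c_\alpha\le Z<c_m]h\|\le\delta$ for all $Z$, whenever $h$ is $g$ or its image under an initial part of $\widetilde W$. Then*
$$\|W_yg-J_y\widetilde Wg\|\le\epsilon:=(T+3)(\delta+1/L).$$

Indeed, $\|g-\Pi_\alpha g\|=\|[c_\alpha\le\Lambda<c_m]g\|\le\delta$, and $J_y\Pi_\alpha g=\Pi_\alpha g$. The string $x=\chi(u,y,r)$ agrees with $u$ before position $y\ge c_\alpha$. The other held samples, and the $c_j'$ with $j\le\alpha$, depend on $u$ only through these positions. Hence $OJ_y=J_y\widetilde O$ for every instruction except the comparisons with $j\ge\beta$.

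For those, suppose that $u_y\ne0$. If $\lambda(Z,x)<c_\alpha$, then $Z<c'_j$ exactly when $Z<x$. If $\lambda(Z,x)\ge c_\beta$, then $Z$ starts with $(u_{<y},u_y-1)$, so $Z<c_j'$. Both cases agree with $\widetilde O$. Consequently
$$\|(OJ_y-J_y\widetilde O)h\|\le\|[c_\alpha\le\lambda(Z,u)<c_\beta]h\|+B^{-1/2}\le\delta+1/L,$$
where $B^{-1/2}$ covers the event $u_y=0$ by pointwise boundedness. Summing these errors proves the Claim.

We now go through the upper program in order, translating it directly outside openings and closings. Between such periods, we maintain a regular approximation $g$ of its state. This approximation is produced by a lower program that follows the trimmed schedule so far, and is therefore admissible by Lemma 4.3.

*Openings.* Run $\widetilde W$. The partial programs are admissible and hold only blocks below $\alpha$, so the Claim applies. There are three ways in which the opening can end.

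1. A larger sample is acquired. The lower program acquires $y$ and applies the read $J_y$.
2. The leader is released. The lower program applies $\Pi_\alpha$ in place of $\mathbb E_{y,r}J_y$. The contraction $\mathbb E_rJ_y$ fixes the range of $\Pi_\alpha$ and annihilates that of $I-\Pi_\beta$. The extra error is thus at most $\|(\Pi_\beta-\Pi_\alpha)\widetilde Wg\|\le\delta$.
3. The program ends. Append the projector $[c_j'\le Z<c'_{j'}]$ to the run, as two comparisons. Its modified version is zero if $j\ge\beta$, and gives a lower leak if $j'\le\alpha$.

In the first two cases the new state is regular.

*Closings.* The state $g(y)$ at the start of a closing may depend on $y$, so the Claim does not apply to it directly. We apply it backwards in time.

Reverse the closing, taking adjoints of reads and exchanging acquisitions with releases. Let $W_y$ be the translation of the reversed run. The closing itself, followed by averaging over $r$, is then $W_y^\dagger$. Split the leader's block into lower blocks $A_1<\dots<A_w$, let $\widetilde W_p$ be the modified run for $A_p$, and set
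$$F_p=\mathbb E_{y\sim\nu_{A_p}}W_y^\dagger g(y),\qquad G_p=\widetilde W_p^\dagger\,\mathbb E_{y\sim\nu_{A_p}}J_y^\dagger g(y).$$
Both are regular, since $J_y^\dagger$ is an averaging operator and $\widetilde W_p^\dagger$ ends with a projector $\Pi_j$. Direct translation gives $\frac1w\sum_pF_p$. We replace it with $\frac1w\sum_pG_p$, which releases $y$ at the start of the closing and so follows the trimmed schedule.

Let $p<q$. We check the hypothesis of the Claim for the block $A_q$ and for each of $G_p$ and $F_p$.

- Continuing $G_p$ with an initial part of $\widetilde W_q$ appends to a trimmed schedule the reversal of a final part. This is admissible by Lemma 4.3.
- For $F_p$, consider $W_y^\dagger g(y)$ with $y\sim\nu_{A_p}$ *never released*. Its schedule is the trimmed schedule of the upper program stopped just before the leader's release. Continuing it with an initial part of $\widetilde W_q$ is again admissible by Lemma 4.3. Averaging over $y$ commutes with this continuation and cannot increase norms.

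In both cases all held blocks lie below $A_q$, so the hypothesis holds. For $h\in\{F_p,G_p\}$ we obtain
$$|\langle h,F_q-G_q\rangle|=\big|\mathbb E_{y\sim\nu_{A_q}}\langle(W_y-J_y\widetilde W_q)h,\,g(y)\rangle\big|\le\epsilon .$$
The errors $F_p-G_p$ have norm at most $2$ and are therefore nearly orthogonal, which gives
$$\Big\|\frac1w\sum_p(F_p-G_p)\Big\|^2\le\frac4w+2\epsilon .$$

*Conclusion.* We may assume $\epsilon\le1$, as the lemma is trivial otherwise. There are at most $T$ openings and closings, each contributing error $O(\sqrt{\epsilon+1/w})$. These errors add because all instructions are contractions. The final lower leak is at most $\delta$, and $L\ge w$. ∎

### 4.3 From programs to algorithms

**Theorem 4.6** (Lower bound). *Fix $k\ge1$ and $K>0$. A nondestructive $(k,T)$-algorithm with error $1/3$ that outputs $z$ with $|z-\mu|\le K\sigma$, for every law on $\{0,\dots,n-1\}$, has $T=\Omega(\log^{(2^k)}n)$. This holds even when $\Omega=\{0,\dots,n-1\}$ and $X$ is the identity.*

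*Proof.* Let $L_s$ be the size of $\mathcal L_s$. Choose the largest power of two $w$ with $wL_0\le n$. Since $L_H=w^{H+2}$ and $\log L_s=2L_{s+1}\log L_{s+1}$, we have $\log w=\Omega(\log^{(H+1)}n)$. We may assume $T\le\log w$.

*The instance.* Use the notation $u,B,L,c_j,c_j'$ of the last lift. The ladder $\mathcal L_0$ has $w$ blocks. Let $\pi$ be the uniform mixture of blocks $2,\dots,w-2$. Apply Lemma 2.2 with $M=w$, encoding $(x,g)$ as $xM+g-1$, and let $Z=\lfloor z/M\rfloor$.

The samples of $\pi$ branch off $u$ at positions in $[a,a')$, where $a=c_{w^H}$ and $a'=c_{(w-2)w^H}$. They lie with $u$ in an interval of length $B^{L-a}$, so a correct answer satisfies $|Z-u|\le(K+1)B^{L-a}\le B^{L-a+1}$. As the digits of $u$ lie in $[1,B-2]$, this implies $\lambda(Z,u)\ge a-2\ge c_0$.

Moreover, $o(\pi)$ is independent of the digit $u_{a'}$, so its expected squared norm on $\lambda(Z,u)>a'$ is $O(1/B)$. For large $w$, Lemma 2.2 therefore gives
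$$\mathbb E\,\big\|[c_0\le\lambda(Z,u)\le a']\,o(\pi)\big\|^2\ge1/2.\tag{4}$$

*Producing a leak.* Append three instructions to the read-only form. Acquire $x$ from the last block, write $Z^*=(Z_{<\lambda(Z,x)},0,\dots,0)$ in a new register (or $0$ if $Z$ is out of range), and release $x$. On the event in Equation (4), $\lambda(Z,x)=\lambda(Z,u)$ for every such $x$. Then $Z^*$ does not depend on $x$ and lies in $[c_0',c_m')$. The new instructions commute with $Z$, so the final vector $f$ satisfies $\|[c'_0\le Z^*<c_m']f\|^2\ge1/2$.

*Expanding into programs.* In Equation (1), each $\Phi_i$ is a read, a release, an acquisition and a read, once the coordinates $g$ are absorbed into the Hilbert space. Thus $f$ is a linear combination, with total absolute weight at most $k!(2k+1)^T$, of instruction lists of length at most $2T+2k+2$. Each holds at most $k$ samples at a time and none at the end.

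Condition on the blocks of the samples drawn from $\pi$. They are distinct except with probability $(T+k)^2/(w-3)$, and in that case we have a program with schedule in $\mathcal C_0$. By Lemma 4.4 and $H$ applications of Lemma 4.5,
$$\frac1{\sqrt2}\le k!\,(2k+1)^T\Big(\delta_0(2T+2k+2)+\frac{(T+k)^2}{w-3}\Big)\le2^{O(T+1)}\,w^{-2^{-H-2}},$$
where the hidden constant depends only on $k$. Hence $T=\Omega(\log w)=\Omega(\log^{(2^k)}n)$. ∎

Since an approximate median is within $2\sigma$ of the mean, Theorem 3.4 is optimal. Furthermore, no nondestructive estimator reaches error $O(\sigma)$, for unknown $\sigma$, with numbers of copies and reflections that are independent of the range. The estimators of [Ham21, KO23] achieve this with $O(1)$ state preparations.

## A Algorithmic primitives

**Lemma A.1** (State restoration, [MW05] and [CH23, Proposition 2.3]). *Measure a state $|\phi\rangle$ with $\{\Pi,I-\Pi\}$. Alternating this measurement with $\{|\phi\rangle\langle\phi|,I-|\phi\rangle\langle\phi|\}$ restores $|\phi\rangle$ after $O(1)$ measurements in expectation, where the expectation includes the first outcome.*

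For $|\phi\rangle=|\psi\rangle^{\otimes k}|0\rangle$, the second measurement costs $2k$ controlled reflections.

**Lemma A.2** (Nondestructive amplitude estimation, [HW20] and [CH23, Proposition B.2]). *Given one copy of $|\phi\rangle$, one can estimate $\|\Pi|\phi\rangle\|^2$ within $\tau$ and restore $|\phi\rangle$, with probability at least $1-\eta$, using $O(\log(1/\eta)/\tau)$ reflections through $|\phi\rangle$ and $\Pi$.*

A statistical query $\varphi$ reduces to this lemma by rotating an ancilla to have probability $(1+\varphi(X))/2$ of being $1$.

**Lemma A.3** (Noisy binary search, [KK07]). *Consider coins with unknown biases $\kappa(0)\ge\dots\ge\kappa(b)$, and set $\kappa(-1)=1$ and $\kappa(b+1)=0$. Given $\theta$ and $\varepsilon$, with $O(\varepsilon^{-2}\log(b+2))$ flips in expectation one finds, with probability at least $3/4$, an index $t$ such that $\kappa(t)\ge\theta-\varepsilon$ and $\kappa(t+1)\le\theta+\varepsilon$.*

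**Lemma A.4** (Correlated sampling, [Hol07]). *There is a procedure that samples from any given distribution on a finite set, such that its outputs on two distributions, with shared coins, differ with probability at most twice their total variation distance.*
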